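# Stratification, Simplicity, and Curve Fitting

Claude

*Autonomous unpublished manuscript*

# Chapter 1. Introduction

This work brings together a conjecture and an example, both from Genin (2015). The conjecture is that every question solvable in the limit can be refined to a *stratified* question: a countable partition into locally closed answers, in which the closure of each answer is a union of answers (Conjecture 1 there). The example is curve fitting. The possible laws are the continuous functions on an interval, and the data are finitely many open rectangles through which the true law passes (Example 3 there).

We show that the conjecture fails in that very example, with the smallest possible number of answers.

> **Main result (Proposition 4).** There is a hypothesis $H$ about an unknown continuous function on $[0,1]$ such that the question whether $H$ is true is solvable in the limit from rectangle data, but has no stratified refinement.

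No background assumption restricts the function. Two elementary complements show that the example cannot be made much tamer. The hypothesis $H$ cannot be constructible (Proposition 5). And the conjecture is true if the law is assumed to lie in a countable union of equicontinuous classes, such as the polynomials (Proposition 6).

## 1.1 Stratification and Simplicity

Stratified questions are attractive because the simplicity order describes them so well. Their falsifiable answers are the minimal ones, and their forcible paths are the chains (Genin, 2015, Propositions 36 and 40). For that reason Kelly, Genin and Lin proposed to understand a simplicity concept as, roughly, a stratified refinement of the question at hand (see Genin, 2015, §6.5).

The closest positive result is due to Baltag, Gierasimczuk and Smets (2016, Proposition 4). They refine every countable locally closed question to a *pseudo-stratification*, in which the answers are listed and the closure of an answer may not split a later one. Finite partitions of Noetherian spaces have stratified refinements (Stacks Project, Tag 09XY). Waas, Woolf and Yokura (2024) relate the same closure condition to stratification over a poset. We have found no published resolution of the conjecture.

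One ingredient of our proof is borrowed from logic. A single closed set can generate an infinite ladder of sets under closure and the Boolean operations (Rieger, 1949; Nishimura, 1960; see Apps, 2021, for the associated partitions). Two generators yield far more (Bellissima, 1986; Darnière and Junker, 2008). Attaching extra points to the rungs of such a ladder is a device familiar from Fine (1974).

## 1.2 The Difficulty of Curve Fitting

If one may invent the space of worlds, the conjecture is easy to break. Enumerate the rationals of $[0,1]$ as $q_n$. Add to the closed set $[0,1]$ new worlds $p_n$, with closures $\{p_n\}\cup[0,q_n]$, and make each $\{p_n\}$ an answer. A stratified refinement must then treat each $[0,q_n]$ as a union of answers, which takes continuum many answers.

That trick depends on the fact that a single world cannot be subdivided. In curve fitting, every singleton is closed. Indeed, every answer to a solvable question is a countable union of closed sets, so a refinement can cut it into pieces whose closures stay inside it.

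Our main step is to show that such pieces cannot always be chosen to form a *stratification*. We construct a locally closed set of laws such that every stratification of it has a piece whose closure contains the entire frontier of the set. Sets of this kind can play the role of the worlds $p_n$.

## 1.3 The Plan of the Work

Chapter 2 fixes the setting. Chapter 3 constructs the sets just described, and Chapter 4 assembles them into a yes-or-no question. Chapter 5 proves the two complements, and Chapter 6 draws the methodological moral.

# Chapter 2. The Topology of Curve Fitting

## 2.1 Laws and Measurements

Let $W$ be the set of continuous functions $f:[0,1]\to\mathbb R$, which we call *laws*. A *rectangle* is a set $I\times K$, where $I$ is a relatively open subinterval of $[0,1]$, $K$ is a bounded open interval, and both are nonempty with rational endpoints. A law *meets* a subset of the plane iff its graph does. An information state is the set of laws that meet each of finitely many given rectangles.

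These states form a countable basis for the topology of Genin's Example 3. Topological terms refer to that topology unless we say "uniform". The laws meeting any given open subset of $[0,1]\times\mathbb R$ form an open set, and uniform convergence implies convergence in $W$.

## 2.2 Questions and Stratifications

A *question* on a subspace of $W$ is a countable partition of it into *answers*. A set is *locally closed* iff it is the intersection of an open set and a closed set. A question is solvable in the limit iff each answer is a countable union of locally closed sets (Genin, 2015, Proposition 16; Baltag et al., 2016).

**Definition 1.** *A question is **stratified** iff its answers are locally closed and, for all answers $S,S'$, if $S\cap\overline{S'}\neq\varnothing$, then $S\subseteq\overline{S'}$.*

We call the answers to a stratified question its *cells*, and we call a union of cells *saturated*. Saturated sets are closed under complements and under arbitrary unions and intersections. The closure of a cell is saturated.

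Distinct cells $S,S'$ cannot each lie in the closure of the other. For if $S\subseteq\overline{S'}$, then $\overline S$ is contained in the closed set $\overline{S'}\setminus S'$. A cell is *maximal* iff it lies in the closure of no other cell, in which case it is disjoint from all such closures.

## 2.3 Tubes

**Definition 2.** *For laws $\ell\le u$, the **tube** $[\ell,u]$ is the set of laws $f$ with $\ell\le f\le u$. Its **width** is $\max(u-\ell)$.*

Tubes are closed, and a nonempty intersection of two tubes is a tube.

Let $J\subseteq(0,1)$ be an open interval. A tube *vanishes on* $J$ iff $\ell=u=0$ there. A law is *active on* $J$ iff it is not identically zero there; this is an open condition. A *tent on* $J$ is a nonnegative law that is positive exactly on $J$.

Whenever we choose countably many tents on disjoint intervals, we let their heights tend to zero. Every sum of them is then continuous.

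**Lemma 1.** *Let $F$ be a nonempty closed subset of a tube $T$. There are finite families $\mathcal G_1,\mathcal G_2,\dots$ of subtubes of $T$ such that $F=\bigcap_k\bigcup\mathcal G_k$, and each member of $\mathcal G_{k+1}$ is contained in a member of $\mathcal G_k$.*

*Proof.* Let $T=[\ell,u]$ and $f\in T\setminus F$. There are finitely many rectangles, all met by $f$, such that every member of $F$ misses one of them. Let $I\times(a,b)$ be one, and pick $x\in I$ with $a<f(x)<b$.

A law that misses this rectangle is at most $a$ throughout $I$, or at least $b$ throughout $I$. Choose a law $v\ge a$ with $v(x)=a$ and $v\ge u$ outside $I$. Then $\{g\in T:g\le v\}$ is empty or a tube. It omits $f$, and it contains all members of $T$ of the first kind. The second kind is handled symmetrically.

So some finite union of subtubes contains $F$ and omits $f$. These unions are closed, so by second countability countably many of them have intersection $F$. Intersect the first $k$ of them to obtain $\mathcal G_k$. □

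# Chapter 3. Inescapable Problems of Induction

## 3.1 Anchored Propositions

In Genin's terms, $T\subseteq\overline S$ says that $T$ is simpler than $S$: no information compatible with $T$ refutes $S$. We want a relation of this kind that survives every stratification.

**Definition 3.** *A set $P$ is **anchored** to a tube $T$ iff $P\cap T=\varnothing$, $P\cup T$ is closed, and every stratified question on the subspace $P$ has a cell $S$ with $T\subseteq\overline S$, the closure being taken in $W$.*

An anchored set is locally closed.

**Proposition 1.** *Let $T=[\ell,u]$ vanish on an open interval $J$, and let $\beta$ be a tent on $J$. Then some $P\subseteq[\ell,u+\beta]$ is anchored to $T$.*

Every member of such a $P$ is active on $J$, since otherwise it would belong to $T$.

The proof occupies the next two sections. We build a tree of shrinking tubes. The children of a tube cover a neighborhood of an arc of laws near its midline, except for the irrational points of the arc. A child that comes near the midline also receives spikes that reach across the parent. The closure condition will force some cell to approach the arc through infinitely many children, and the spikes will then put the whole parent in the closure of that cell.

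## 3.2 A Tree of Tubes

*Nodes* $s,t$ are finite sequences of natural numbers. We write $s\subseteq t$ if $t$ extends $s$, and $sj$ for the $j$th child of $s$. Enumerate all rectangles as $R_0,R_1,\dots$.

Let $w_0$ be the width of $[\ell,u+\beta]$, and put $w_n=(7/8)^nw_0$. Choose pairwise disjoint open intervals $J_s\subseteq J$, and tents $\tau_s$ on $J_s$ with $\tau_s\le\min(\beta,w_{|s|})$.

We define tubes $T_s=[\ell_s,u_s]$ and finite sets of rectangles $\mathcal R_s$ with the following properties.

**T1.** $T_s$ has width at most $w_{|s|}$, and it vanishes on $J_t$ unless $t\subseteq s$. On $J_s$, we have $\ell_s=0$ and $u_s=\tau_s$.

**T2.** Each rectangle in $\mathcal R_s$ is met by some member of $T_s$. One of these rectangles has its closure in $J_s\times(0,\infty)$.

Start with $T_\varnothing=[\ell,u+\tau_\varnothing]$ and a single rectangle as in T2. Now suppose that $T_s$ and $\mathcal R_s$ are given. Write $w=w_{|s|}$ and $m=(\ell_s+u_s)/2$.

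**The arc.** Put
$$Z_s=\{z_\lambda:0\le\lambda\le 1/16\},\qquad z_\lambda=m+\lambda(u_s-\ell_s).$$
Call $z_\lambda$ *rational* or *irrational* according as $\lambda$ is. The map $\lambda\mapsto z_\lambda$ is a homeomorphism onto $Z_s$. It is continuous, and being above $z_\lambda$ somewhere on $J_s$ is an open condition, as is being below it somewhere on $J_s$.

**The neighborhood.** For a rectangle $R=I\times K$ and a law $f\in T_s$, define open subsets of $[0,1]$ by
$$I_R=\{x\in I:[\ell_s(x),u_s(x)]\cap K\ne\varnothing\},\qquad M(f)=\{x:|f(x)-m(x)|<w/4\}.$$
Say that $R$ is *within reach* of $f$ iff $I_R\cap M(f)\ne\varnothing$. Let $N_s$ be the set of $f\in T_s$ that have every rectangle of $\mathcal R_s$ within reach. Then $N_s$ is relatively open in $T_s$. It contains $Z_s$, by T2 and the fact that $M(z_\lambda)=[0,1]$.

**The cover.** The arc $Z_s$ is compact under pointwise convergence. So for each $f\in N_s\setminus Z_s$, there are a finite $E\subseteq[0,1]$ and $0<\eta\le w/16$ such that no $z\in Z_s$ satisfies $|z-f|\le\eta$ throughout $E$.

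Select countably many such triples $(f,\eta,E)$ whose uniform balls, with center $f$ and radius $\eta$, cover $N_s\setminus Z_s$. For each rational $z\in Z_s$, add the triple $(z,0,\{x\})$, where $x\in J_s$. List all these triples as $(f_j,\eta_j,E_j)$, $j\in\mathbb N$.

**The children.** Let
$$\mathcal R'_j=\mathcal R_s\cup\{R_i:i\le j\text{ and }R_i\text{ is within reach of }f_j\}.$$
All of these rectangles are within reach of $f_j$.

Choose $h_j\in T_s$ that meets all of them and agrees with $f_j$ both on $E_j$ and outside $M(f_j)$. To do so, pick distinct abscissas in the nonempty open sets $(I_R\cap M(f_j))\setminus E_j$, add narrow spikes to $f_j$ there, and truncate to $T_s$. Define
$$\ell_{sj}=\max\bigl(\ell_s,\ \min(f_j,h_j)-\eta_j\bigr),\qquad u_{sj}=\min\bigl(u_s,\ \max(f_j,h_j)+\eta_j\bigr)+\tau_{sj}.$$
Let $\mathcal R_{sj}$ be $\mathcal R'_j$ together with a rectangle that is met by $u_{sj}$ and has its closure in $J_{sj}\times(0,\infty)$.

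On $M(f_j)$ we have $|h_j-f_j|\le w/2+w/4$, and elsewhere $h_j=f_j$. So $T_{sj}$ has width at most $3w/4+w/8=w_{|s|+1}$. The rest of T1 is immediate, and T2 holds because $h_j\in T_{sj}$. This completes the recursion.

**The branches.** Put
$$T_s^+=\Bigl[\ell_s,\ u_s+\sum_{t\supsetneq s}\tau_t\Bigr].$$
These tubes decrease along branches. The tube $T_s^+$ has width at most $w_{|s|}$, and it vanishes on $J_t$ when $t$ is incomparable with $s$. So each $\alpha\in\mathbb N^{\mathbb N}$ determines a unique law $f_\alpha\in\bigcap_{s\subset\alpha}T_s^+$.

The sets $\mathcal R_s$ increase along $\alpha$. By T2 and uniform convergence,
$$f_\alpha\text{ meets }\overline R\quad\text{whenever } s\subset\alpha\text{ and }R\in\mathcal R_s.\tag{1}$$
In particular, $f_\alpha$ is active on $J_t$ iff $t\subset\alpha$. Hence the continuous map $\alpha\mapsto f_\alpha$ is a homeomorphism onto its image. Finally, put
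$$B_s=\{f_\alpha:s\subset\alpha\},\qquad D_s=B_s\cup\bigcup_{t\supseteq s}T_t,\qquad P=D_\varnothing\setminus T.$$
Then $D_s\subseteq T_s^+$ and $T\subseteq D_\varnothing\subseteq[\ell,u+\beta]$.

Let $P_s$ be the set of members of $D_\varnothing$ that are active on $J_s$. It is a relatively open subset of $P$, and
$$B_s\cup Z_s\subseteq P_s\subseteq D_s.$$

**Lemma 2.** *For every node $s$:*

1. *$D_s$ is closed.*
2. *Every member of $N_s$, other than the irrational points of $Z_s$, lies in some $T_{sj}$.*
3. *No irrational point of $Z_s$ lies in any $D_{sj}$.*

*Proof.* 1. Let $f\in\overline{D_s}\subseteq T_s^+$. If $f$ is active on $J_t$, then $f\in\overline{P_t}\subseteq T_t^+$. So the nodes $t\supseteq s$ for which $f$ is active on $J_t$ form a chain.

If the chain is infinite, then $f\in B_s$. Otherwise, let $t$ be its longest member, or let $t=s$ if it is empty. Then $f\in T_t^+$, and $f$ is zero on every $J_{t'}$ with $t'\supsetneq t$. So $f\in T_t$.

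2. Such a law belongs to $T_s$ and is uniformly within $\eta_j$ of some $f_j$.

3. Let $z\in Z_s\cap T_{sj}^+$. Since $z$ is zero on $J_t$ for $t\supseteq sj$, and $h_j=f_j$ on $E_j$, we have $|z-f_j|\le\eta_j$ on $E_j$. By the choice of the triples, $z=f_j$ is rational. □

So $P\cup T=D_\varnothing$ is closed. The next lemma records the purpose of the spikes. Say that a set of children of $s$ *clusters at* $z$ iff every neighborhood of $z$ meets $D_{sj}$ for infinitely many children $sj$ in the set.

**Lemma 3.** *Let $S\subseteq W$. If the children $sj$ with $S\cap B_{sj}\neq\varnothing$ cluster at a point of $Z_s$, then $T_s\subseteq\overline{S\cap B_s}$.*

*Proof.* We use the notation of the construction at $s$. For a rectangle $R_i$ met by a member of $T_s$, put
$$O_i=\{g\in W:|g(x)-m(x)|<w/8\text{ for some }x\in I_{R_i}\}.$$
This is an open set containing $Z_s$.

Suppose that $g\in D_{sj}\cap O_i$, with witness $x$. We claim that $x\in M(f_j)$. If not, then $h_j(x)=f_j(x)$. Also, $x$ lies in no $J_t$ with $t\supseteq sj$, since $f_j=m=0$ on those intervals. So $|g(x)-f_j(x)|\le\eta_j\le w/16$, whence $|f_j(x)-m(x)|<3w/16$, a contradiction.

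Thus $R_i$ is within reach of $f_j$. If also $j\ge i$, then $R_i\in\mathcal R_{sj}$, and by (1) every member of $B_{sj}$ meets $\overline{R_i}$.

Now take $f\in T_s$ and an information state containing $f$. Inside each of its rectangles, choose the closure of a smaller rectangle $R_i$ met by $f$. The finitely many corresponding sets $O_i$ intersect in a neighborhood of $Z_s$. By hypothesis, that neighborhood meets some $D_{sj}$ with $S\cap B_{sj}\ne\varnothing$ and with $j$ greater than all these $i$. Every member of $S\cap B_{sj}$ then belongs to the given information state. □

## 3.3 No Stratification Escapes

Fix a stratified question on $P$.

**Definition 4.** *A node $s$ is **wide** iff $T_s\subseteq\overline{S\cap B_s}$ for some cell $S$, called a **witness** for $s$. It is **settled** iff every $t\supseteq s$ is wide.*

We will show that the root is settled. First we need a supply of maximal cells.

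**Lemma 4.** *If $s$ is settled, then every cell that meets $P_s$ lies in the closure of a maximal cell.*

*Proof.* Let $U$ be the union of the cells whose closures contain the given cell. Then $U\cap P_s\neq\varnothing$, and any cell whose closure meets $U$ is contained in $U$.

The set $E=U\cap B_s$ is dense in $U\cap P_s$. For let $g\in U\cap P_s$. If $g\notin B_s$, then $g\in T_t$ for some $t\supseteq s$. A witness $S$ for $t$ has $g\in\overline{S\cap B_t}$. So $S\subseteq U$, and $g\in\overline E$.

The complement of $E$ in the Polish space $B_s$ is a countable union of locally closed sets. So $E$ is a nonempty $G_\delta$ subset of $B_s$, and the Baire category theorem applies to it. There are therefore a cell $S\subseteq U$ and a relatively open $O\subseteq P_s$ such that $S\cap E\cap O$ is dense in $E\cap O\ne\varnothing$. By the previous paragraph, $U\cap O\subseteq\overline S$.

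Suppose that $S\subseteq\overline{S'}$ for a cell $S'$. Then $S'\subseteq U$ and $S'$ meets $O$. So $S'$ meets $\overline S$, and hence $S'=S$. Thus $S$ is maximal. □

**Lemma 5.** *If there is a point of $Z_s$ at which the unsettled children of $s$ do not cluster, then $s$ is wide.*

*Proof.* Take an open neighborhood $O$ of that point that meets $D_{sj}$ for only finitely many unsettled $sj$. Remove those finitely many closed sets. By Lemma 2(3), $O$ still meets $Z_s$.

Since $Z_s$ lies in the relatively open sets $P_s$ and $N_s$, we may also arrange that $O\cap P\subseteq P_s$ and $O\cap T_s\subseteq N_s$. By the Baire category theorem on the arc, and local closedness of the cells, we may shrink $O$ once more so that
$$\varnothing\ne O\cap Z_s\subseteq S_0$$
for a single cell $S_0$.

We have $P_s\subseteq T_s\cup\bigcup_jD_{sj}$. So Lemma 2(2) yields:

(∗) Every point of $O\cap P$, other than the irrational points of $Z_s$, lies in $D_{sj}$ for some settled $sj$.

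A rational point of $O\cap Z_s$ lies in some $T_{sj}$, and this $sj$ is settled. A witness for $sj$ meets $P_{sj}$ and has that point in its closure. By Lemma 4, some maximal cell $S$ has the point in its closure as well. Hence $S_0\subseteq\overline S$.

Next, if $sj$ is settled and $S$ meets $D_{sj}$, then $S$ meets $B_{sj}$. For suppose that $S$ meets $T_t$, with $t\supseteq sj$. Then $S$ meets the closure of a witness for $t$. Being maximal, $S$ is that witness, so it meets $B_t\subseteq B_{sj}$.

Fix an irrational $z\in O\cap Z_s$, and let $O'\subseteq O$ be an open neighborhood of $z$. Then $S$ meets $O'$, because $z\in\overline S$. If $S\cap O'$ contains a point of $Z_s$, then $S=S_0$, so it also contains the rational points of $O'\cap Z_s$. In either case, $S\cap O'$ contains a point to which (∗) applies.

So $O'$ meets some $D_{sj}$ with $S\cap B_{sj}\neq\varnothing$. Each $D_{sj}$ is closed and omits $z$, so by shrinking $O'$ we obtain infinitely many such $j$. Lemma 3 shows that $S$ is a witness for $s$. □

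*Proof of Proposition 1.* List the cells as $S_0,S_1,\dots$, with repetitions if necessary. Suppose that the root is unsettled. We construct unsettled nodes $\varnothing=s_0\subsetneq s_1\subsetneq\cdots$ with $B_{s_{i+1}}\cap S_i=\varnothing$.

Given $s_i$, choose $t\supseteq s_i$ that is not wide, and choose $z\in Z_t$. By Lemma 5, the unsettled children of $t$ cluster at $z$. By Lemma 3, the children $tj$ with $S_i\cap B_{tj}\ne\varnothing$ do not. So some unsettled child $tj$ has $S_i\cap B_{tj}=\varnothing$. Let it be $s_{i+1}$.

For $\alpha=\bigcup_is_i$, the law $f_\alpha\in P$ belongs to no cell, which is impossible. So the root is settled, and a witness for it has $T\subseteq T_\varnothing$ in its closure. □

We will use anchoring in the following form.

**Corollary 1.** *Let $P$ be anchored to $T$, and let $A\supseteq P$ be saturated in a stratified question on $W$.*

1. *If $P$ is relatively open in $A$, then $T\subseteq\overline S$ for some cell $S\subseteq A$.*
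2. *If $A\subseteq P\cup T$, then $P\cup T$ is saturated.*

*Proof.* 1. Write $P=A\cap O$ with $O$ open. For cells $S\subseteq A$, we have $S\cap P=S\cap O$, so $\overline{S\cap P}\cap P=\overline S\cap P$. Hence the nonempty sets $S\cap P$ form a stratified question on $P$, and Definition 3 applies.

2. Here $P=A\setminus T$ is relatively open in $A$. With $S$ as in part 1, we have $P\cup T=A\cup\overline S$. □

# Chapter 4. A Question with No Stratified Refinement

We first find a closed set $F$, and a subset of it, that cannot both be saturated. We then use the laws outside $F$ to force $F$ to be saturated, without adding a third answer.

## 4.1 Separating a Continuum

**Proposition 2.** *There are a nonempty closed set $F$, contained in a tube that vanishes on an open interval, and a set $H_0\subseteq F$, such that:*

1. *$H_0$ and $F\setminus H_0$ are countable unions of locally closed sets;*
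2. *in no stratified question on $W$ are both $F$ and $H_0$ saturated.*

*Proof.* Take the indices
$$r_0,\ r_1,\ b,\ p_1,\ r_2,\ p_2,\ r_3,\ p_3,\dots$$
in that order. To each index $v$, assign a set ${\downarrow}v$ of later indices:
$$\begin{aligned}
{\downarrow}p_n&=\varnothing,\\
{\downarrow}b&=\{p_k:k\ge1\},\\
{\downarrow}r_1&=\{b\}\cup\{r_k:k\ge3\}\cup\{p_k:k\ge1\},\\
{\downarrow}r_n&=\{r_k:k\ge n+2\}\cup\{p_k:k\ge\max(n,1)\}\qquad(n\ne1).
\end{aligned}$$
If $y\in{\downarrow}v$, then ${\downarrow}y\subseteq{\downarrow}v$. The $r_n$ form the Rieger–Nishimura ladder.

Choose pairwise disjoint open intervals $J^*$, $J'$ and $J_v$, with tents $\zeta$ on $J'$ and $\beta_v$ on $J_v$. Let $q_1,q_2,\dots$ enumerate the rationals of $[0,1]$. Put
$$u_{p_n}=q_n\zeta,\qquad u_v=\zeta+\sum_{y\in{\downarrow}v}\beta_y\quad\text{for the other indices }v.$$
By Proposition 1, choose $P(v)\subseteq[0,u_v+\beta_v]$ anchored to $T(v)=[0,u_v]$. Put $D(v)=P(v)\cup T(v)$. For $y\ne v$,
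$$D(y)\subseteq T(v)\ \text{ if }y\in{\downarrow}v,\qquad P(y)\cap D(v)=\varnothing\ \text{ otherwise}.\tag{2}$$
The second assertion holds because members of $P(y)$ are active on $J_y$, whereas members of $D(v)$ are not. In particular, the sets $P(v)$ are pairwise disjoint. Define
$$F=D(r_0)\cup D(r_1),\qquad G=\bigcup_{n\ge2}P(r_n)\cup\bigcup_{n\ge1}P(p_n),$$
$$H_0=G\cup\bigl(F\setminus(D(r_0)\cup P(b))\bigr).$$
Then $G\subseteq D(r_0)$, and $F$ lies in the tube $[0,\zeta+\sum_v\beta_v]$, which vanishes on $J^*$.

*Part 1.* The claim for $H_0$ is immediate. For $F\setminus H_0=P(b)\cup(D(r_0)\setminus G)$, partition $W$ according to the first index $v$, if any, such that the law is active on $J_v$. This is a countable partition into locally closed sets. On each piece, $G$ is either empty or a single $P(v)$. So the complement of $G$ is a countable union of locally closed sets.

*Part 2.* Suppose that $F$ and $H_0$ are saturated. The sets $P(r_0)$ and $P(r_1)$ are relatively open in $F$, being its members active on $J_{r_0}$ and $J_{r_1}$, respectively. The first is disjoint from $H_0$, and the second is contained in it.

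By Corollary 1(1), some cell $S\subseteq H_0$ has $P(b)\subseteq T(r_1)\subseteq\overline S$. Its closure misses $P(r_0)$. Therefore
$$P(r_0)\subseteq F\setminus(H_0\cup\overline S)\subseteq D(r_0),$$
and $D(r_0)$ is saturated by Corollary 1(2).

We now apply Corollary 1(2) repeatedly. The saturated set $F\setminus D(r_0)$ lies between $P(r_1)$ and $D(r_1)$, so $D(r_1)$ is saturated. So is $P(b)=F\setminus(H_0\cup D(r_0))$, and hence $D(b)$. Since $G=H_0\cap D(r_0)$, the sets
$$L=G\setminus D(b)=\bigcup_{n\ge2}P(r_n),\qquad L'=G\cap D(b)=\bigcup_{n\ge1}P(p_n)$$
are saturated. By (2), for $n\ge2$,
$$P(r_n)=L\setminus\Bigl(D(r_{n-1})\cup\bigcup_{2\le k<n}P(r_k)\Bigr).$$
By induction, every $D(r_n)$ is saturated. By (2) again,
$$P(p_n)=(L'\cap D(r_n))\setminus D(r_{n+1}),$$
so every $D(p_n)$ is saturated.

But for $\lambda\in[0,1]$, the law $\lambda\zeta$ belongs to $D(p_n)$ iff $\lambda\le q_n$. So these continuum many laws lie in pairwise distinct cells, contrary to countability. □

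## 4.2 Dispensing with Background Assumptions

The next step uses alternating differences of closed sets, as in Hausdorff's difference hierarchy. Anchoring makes each closed set in the chain saturated in turn.

**Proposition 3.** *Let $F$ be a nonempty closed subset of a tube that vanishes on an open interval $J^*$. There is a set $H_1\subseteq W\setminus F$ such that:*

1. *$H_1$ and $W\setminus(F\cup H_1)$ are countable unions of locally closed sets;*
2. *if $H\setminus F=H_1$ and $H$ is saturated in a stratified question on $W$, then so is $F$.*

*Proof.* Take the families $\mathcal G_k$ of Lemma 1. For each $k\ge1$ and $T\in\mathcal G_k$, choose an open interval $J_{k,T}\subseteq J^*$ and a tent $\beta_{k,T}$ on it, with all these intervals disjoint. Let $\sigma_k$ be the sum of the tents whose first index exceeds $k$.

For $T=[\ell,u]\in\mathcal G_k$, put $T^k=[\ell,u+\sigma_k]$, and choose $P_{k,T}\subseteq[\ell,u+\sigma_k+\beta_{k,T}]$ anchored to $T^k$. Define closed sets
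$$F_0=W,\qquad F_k=\bigcup_{T\in\mathcal G_k}(P_{k,T}\cup T^k).$$
For $k\ge1$, the nesting in Lemma 1 gives $F\subseteq F_{k+1}\subseteq\bigcup_{T\in\mathcal G_k}T^k\subseteq F_k$.

The set $P_{k,T}$ consists of the members of $F_k$ that are active on $J_{k,T}$. So it is relatively open in $F_k$ and disjoint from $F_{k+1}$. A member of $\bigcap_kF_k$ is active on no $J_{k,T}$, so it lies in $\bigcup\mathcal G_k$ for every $k$. Hence $\bigcap_kF_k=F$.

Let $H_1=\bigcup_{k\text{ odd}}(F_k\setminus F_{k+1})$. Part 1 is immediate.

For part 2, we show by induction that each $F_k$ is saturated. Suppose that $F_{k-1}$ is. Put $A=F_{k-1}\cap H$ if $k$ is odd, and $A=F_{k-1}\setminus H$ if $k$ is even. Then $A$ is saturated, and
$$F_k\setminus F_{k+1}\subseteq A\subseteq F_k.$$
So each $P_{k,T}$ is a relatively open subset of $A$. By Corollary 1(1), there are cells $S_T\subseteq A$ with $T^k\subseteq\overline{S_T}\subseteq F_k$. Thus $F_k=A\cup\bigcup_T\overline{S_T}$ is saturated. So, therefore, is $F=\bigcap_kF_k$. □

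## 4.3 The Counterexample

**Proposition 4.** *There is a set $H\subseteq W$ such that the question $\{H,W\setminus H\}$ is solvable in the limit, but is refined by no stratified question.*

*Proof.* Take $F$ and $H_0$ from Proposition 2, and $H_1$ from Proposition 3. Let $H=H_0\cup H_1$. Both answers are countable unions of locally closed sets, so the question is solvable.

In a stratified refinement, $H$ would be saturated. So would $F$, by Proposition 3, and hence $H_0=H\cap F$. That contradicts Proposition 2. □

# Chapter 5. How Tame Can a Counterexample Be?

Our hypothesis alternates infinitely often along a chain of closed sets, and it involves laws that oscillate at arbitrarily fine scales. Two elementary arguments show that features of this kind are needed.

## 5.1 Constructible Hypotheses

A set is *constructible* iff it is a finite union of locally closed sets. Starting from a constructible set, finitely many applications of $C\mapsto\overline C\setminus C$ lead to the empty set (Allouche, 1996; Genin, 2015, Proposition 8).

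**Proposition 5.** *If $H\subseteq W$ is constructible, then $\{H,W\setminus H\}$ has a finite stratified refinement.*

*Proof.* Some law meets any given finite list of rectangles. So any two nonempty open sets intersect, and one of the two answers is dense. Call it $C_0$. Put $F_n=\overline{C_n}$ and $C_{n+1}=F_n\setminus C_n$.

By induction, each $C_n$ is the intersection of $F_n$ with an answer. The nonempty sets $F_n\setminus F_{n+1}\subseteq C_n$ therefore form a finite, locally closed refinement.

The constructible set $C_{n+1}$ has empty interior in $F_n$. So each of its locally closed pieces is nowhere dense in $F_n$, and so is $F_{n+1}$. Hence $\overline{F_n\setminus F_{n+1}}=F_n$, which is a union of cells. □

## 5.2 Equicontinuous Laws

**Proposition 6.** *Let $Y\subseteq W$ be a countable union of equicontinuous sets. Then every solvable question on $Y$ has a stratified refinement.*

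*Proof.* By the Arzelà–Ascoli theorem, $Y$ is covered by countably many uniformly compact sets. Suppose that a sequence in one of them converges to $f$ in $W$. Any uniform limit of a subsequence has a graph containing that of $f$, so it equals $f$. Hence each of these sets is closed in $W$, and the two topologies agree on it.

It follows that $Y=\bigcup_nC_n$, where each $C_n$ is closed in $Y$, metrizable, and contained in one answer. Put $L_n=C_n\setminus\bigcup_{k<n}C_k$. If $L_n=C_n$, keep it as a cell. Otherwise, let $d$ be the distance in $C_n$ to $C_n\setminus L_n$, so that $L_n=\{d>0\}$.

The function $d$ has only countably many local extreme values, since each is its supremum or infimum on a basic open set. Choose increasing numbers $t_j$, $j\in\mathbb Z$, that avoid those values and tend to $0$ and $\infty$ at the two ends. Partition $L_n$ into the nonempty sets among
$$A_j=\{d=t_j\},\qquad A'_j=\{t_j<d<t_{j+1}\}.$$
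Each $A_j$ is closed. By the choice of the $t_j$, we have $\overline{A'_j}=A_j\cup A'_j\cup A_{j+1}$ in $Y$. These cells, taken over all $n$, form a stratified refinement. □

This covers the polynomial, Lipschitz and Hölder laws.

# Chapter 6. Stratification: Convenience or Requirement?

The question of Proposition 4 is solvable. It therefore has a pseudo-stratified refinement, and a refinement solvable without cycles of opinion (Genin, 2015, Propositions 24 and 26). What it lacks is a stratification. So the refinement theorem of Baltag, Gierasimczuk and Smets cannot be strengthened to give stratifications, even for yes-or-no questions about continuous laws.

This supports Genin's decision to define simplicity on all propositions. An account that requires a stratified refinement leaves some solvable curve-fitting problems with no simplicity concept at all, although the vertical razor still applies to suitable refinements of them (Genin, 2015, Proposition 27).

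We have not determined whether a question on $W$ with finitely many constructible answers can lack a stratified refinement. By Proposition 5, it would need at least three answers.

# Bibliography

Jean-Paul Allouche. Note on the constructible sets of a topological space. *Annals of the New York Academy of Sciences*, 806:1–10, 1996.

Andrew Apps. Stone space partitions indexed by a poset. arXiv:2104.14263, 2021.

Alexandru Baltag, Nina Gierasimczuk, and Sonja Smets. On the solvability of inductive problems: a study in epistemic topology. *Proceedings of TARK 2015*. arXiv:1606.07518, 2016.

Fabio Bellissima. Finitely generated free Heyting algebras. *Journal of Symbolic Logic*, 51:152–165, 1986.

Luck Darnière and Markus Junker. On Bellissima's construction of the finitely generated free Heyting algebras, and beyond. arXiv:0812.2027, 2008.

Kit Fine. An ascending chain of S4 logics. *Theoria*, 40:110–116, 1974.

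Konstantin Genin. *Theory Choice, Theory Change, and Inductive Truth-Conduciveness*. Thesis, April 2015.

Iwao Nishimura. On formulas of one variable in intuitionistic propositional calculus. *Journal of Symbolic Logic*, 25:327–331, 1960.

Ladislav Rieger. On the lattice theory of Brouwerian propositional logic. *Acta Facultatis Rerum Naturalium Universitatis Carolinae*, 189, 1949.

The Stacks Project. Partitions and stratifications. Tag 09XY.

Lukas Waas, Jon Woolf, and Shoji Yokura. On stratifications and poset-stratified spaces. arXiv:2407.17690, 2024.
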